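# Sharp Rates for the Kinetic Interacting Particle Langevin Diffusion under Separate Strong Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

The kinetic interacting particle Langevin diffusion (KIPLD) of Valsecchi Oliva and Akyildiz estimates the parameters of latent variable models. Its guarantees assume joint strong log-concavity in the parameters and latent variables. We determine the price of keeping only two consequences of that assumption: the posterior and the marginal likelihood are each $\mu$-strongly log-concave. The joint log-likelihood has an $L$-Lipschitz gradient, and $K=L/\mu$ exceeds a universal constant.

We study the worst-case time constant with which the mean squared parameter error decays to a level $O(d_\theta/N)$, uniformly in the dimensions and the number of particles $N$. In units of $L^{-1/2}$, general theory places its optimal value between $K$ and $K^2$. We prove that it is $\Theta(K^{7/4})$ for the best constant friction, and that a friction of order $(\mu L)^{1/4}$ attains it. The key example has a two-dimensional parameter and a Gaussian marginal likelihood. In it, the parameter outruns its particles and is confined to a long spiral groove.

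If the parameter and the particles have separate constant frictions, the optimal value improves to $\Theta(K^{3/2})$. The results concern the diffusion. The lower bound passes to its discretisations in the limit of small step sizes.

## 1 Introduction

Let $p_\theta(x,y)$ be a latent variable model with parameter $\theta\in\mathbb R^{d_\theta}$, latent variable $x\in\mathbb R^{d_x}$ and fixed data $y$. Write
$$U(\theta,x)=-\log p_\theta(x,y),\qquad \kappa(\theta)=-\log\int e^{-U(\theta,x)}\,dx .$$
Maximum marginal likelihood estimation asks for the minimiser $\bar\theta_\star$ of $\kappa$.

The EM algorithm alternates between computing the posterior $p_\theta(x|y)$ and updating $\theta$. Particle methods [2, 3, 4] do both at once, moving $\theta$ together with $N$ latent particles. Momentum was added to these methods in [5] and by Valsecchi Oliva and Akyildiz [1].

The latter authors introduced the KIPLD and two discretisations, KIPLMC1 and KIPLMC2. Suppose that $U$ is jointly $\mu$-strongly convex with $L$-Lipschitz gradient. They show that the KIPLD with friction $\gamma\ge\sqrt{\mu+L}$ converges at rate $\mu/\gamma$, uniformly in $N$. They also observe that a model with a strongly log-concave posterior can violate joint convexity, and they expect standard non-convex theory to remove the assumption [1, Section 4.1].

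Joint convexity has two consequences with direct statistical meaning. The posterior is strongly log-concave, so inference at a fixed parameter is well behaved. The marginal likelihood is strongly log-concave, so the estimation problem is well behaved. We ask how fast the KIPLD is when these two properties replace joint convexity.

**Contributions.** In this summary both log-concavity constants equal $\mu$, the ratio $K=L/\mu$ is large, frictions are constant, and time is measured in units of $L^{-1/2}$.

**(C1)** For every friction, we construct a model on which the KIPLD needs time $\Omega(K^{7/4})$ to reduce its error by a constant factor (Theorem 1). The model has $d_\theta\le2$ and a Gaussian marginal likelihood. Its latent dimension and initial error are polynomial in $K$, and the bound holds for every $N\ge1$.

**(C2)** We prove a matching upper bound, uniform in $N$ and $d_x$, up to a squared error $O(d_\theta/N)$ (Theorem 2). The optimal exponent is therefore $7/4$. A friction of order $\sqrt L$, as in [1], gives exponent $2$.

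**(C3)** With one friction for the parameter and another for the particles, the optimal exponent is $3/2$ (Theorem 3). It is attained by damping the parameter heavily and the particles lightly.

**Relations to existing work.** For a convex potential with Poincaré or log-Sobolev constant $m$, kinetic Langevin dynamics can relax in time $m^{-1/2}$. Cao, Lu and Wang [6] proved this in $L^2$, and Lu [7] proved it in entropy; see also [8, 9]. If the Hessian is only bounded below by $-L$, the general guarantees are no better than $\sqrt L/m$ [6, 10]. In the other direction, Eberle and Lörler [11] give a lower bound of order $m^{-1/2}$ on $L^2$ relaxation times. In our class $m$ can be of order $\mu^2/L$, so these results leave the range from $K$ to $K^2$.

Lim et al. [5] already allow separate frictions. They prove exponential convergence of the mean-field flow under an extended log-Sobolev inequality, without identifying the optimal rate. The lag of particles behind a moving posterior, which our main example exploits, is studied in [12].

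The non-acceleration results in [13, 14] concern discretisation on convex potentials, whereas our obstruction is present in continuous time. The oracle lower bound in [15] concerns general Polyak–Łojasiewicz functions and does not impose our two convexity conditions.

We borrow two ideas. Our second example quantifies the energy bottleneck of Hamiltonian methods on hierarchical models, described by Betancourt and Girolami [16]. Our upper bound builds on Lu's estimate for the second time derivative of a Wasserstein distance [7]. We prove the version needed here, in which the force is random and time dependent.

Section 2 recalls the diffusion, Section 3 constructs the examples, and Section 4 states the results. Proofs are in the Appendix.

### Notation

We write $\mathrm{KL}$ for relative entropy, $h$ for differential entropy, $I$ for mutual information and $W_2$ for the Wasserstein distance. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ means equality up to such constants. The letter $B$ denotes a constant depending only on $\mu,\rho,L,\gamma_\theta,\gamma_x$, and bounded by a polynomial in these quantities and their inverses.

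## 2 Technical Background

For frictions $\gamma_\theta,\gamma_x>0$ and independent Brownian motions $\mathbf B^0,\dots,\mathbf B^N$, consider
$$
\begin{aligned}
d\theta_t&=V^\theta_t\,dt,& dV^\theta_t&=-\gamma_\theta V^\theta_t\,dt-\frac1N\sum_{i=1}^N\nabla_\theta U(\theta_t,X^i_t)\,dt+\sqrt{\frac{2\gamma_\theta}N}\,d\mathbf B^0_t,\\
dX^i_t&=V^i_t\,dt,& dV^i_t&=-\gamma_xV^i_t\,dt-\nabla_xU(\theta_t,X^i_t)\,dt+\sqrt{2\gamma_x}\,d\mathbf B^i_t .
\end{aligned}\tag{1}
$$
The KIPLD of [1] is the case $\gamma_\theta=\gamma_x=\gamma$.

Put $X=(X^1,\dots,X^N)$, $V=(V^1,\dots,V^N)$ and $\mathsf U(\theta,X)=\sum_iU(\theta,X^i)$. The invariant law of (1) is
$$\Pi\propto\exp\Big(-\mathsf U(\theta,X)-\tfrac N2|V^\theta|^2-\tfrac12|V|^2\Big).$$
Its parameter marginal is $\pi_\Theta\propto e^{-N\kappa}$, which concentrates at $\bar\theta_\star$ as $N$ grows.

Let $\nu_t$ be the law of the whole system at time $t$, and set
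$$H_t=\mathrm{KL}(\nu_t\|\Pi),\qquad F_0=H_0/N .$$
Thus $F_0$ is the initial excess free energy per particle. We say that $\nu_0$ has *equilibrium velocities* if its velocities are distributed as under $\Pi$ and are independent of its positions. This is the initialisation analysed in [1].

## 3 Three Slow Models

Each model obstructs a different range of frictions. In this section $0<\mu\le\rho\le1/2$, and units are chosen so that the Lipschitz constant of $\nabla U$ is universal. The constants $\mu$ and $\rho$ will bound the curvatures of $\kappa$ and $U(\theta,\cdot)$ from below.

### 3.1 A location model

Take $d_\theta=d_x=1$ and
$$U(\theta,x)=\tfrac\mu2\theta^2+\tfrac12(\sqrt\rho\,x-\theta)^2.\tag{2}$$
The particles must travel $\rho^{-1/2}$ times as far as the parameter. High friction makes this slow.

### 3.2 A spread model

Take $d_\theta=1$, $d_x=d=\lceil\mu^{-2}\rceil$ and
$$U(\theta,x)=\tfrac\mu2\theta^2+\sum_{j=1}^df\big(\theta/\sqrt d,\sqrt{2\rho}\,x_j\big),\qquad f(s,z)=\tfrac12z^2+\tfrac12\sin s\cos z+\log Z(s),\tag{3}$$
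where $Z(s)$ makes $e^{-f(s,\cdot)}$ a probability density. Moving $\theta$ changes the entropy of the posterior, so the particles must exchange heat through their friction and noise. Low friction makes this slow.

### 3.3 A spiral model

The first two models leave a window of intermediate frictions. The third closes it.

Let $C_1\ge1$ and $\omega_0\le1/10$ be universal constants, to be fixed in the proof. Set
$$\omega=(C_1\rho/\gamma_\theta)^{1/3},\qquad \epsilon=\gamma_\theta\omega,\qquad M=\lfloor1/(10\mu\epsilon)\rfloor .$$
We use this model when $\gamma_\theta\le\omega\le\omega_0$. In that case
$$\mu\le\rho/\omega^2=\epsilon/C_1,\qquad \epsilon\le\omega^2 .\tag{4}$$

Identify $\mathbb R^2$ with $\mathbb C$. The map
$$\vartheta(\sigma,\xi)=\mu^{-1}\exp\big(\mu(\mathrm i-\epsilon)(\sigma-\mathrm i\xi)\big),\qquad(\sigma,\xi)\in[-3,M+2]\times[-1,1],$$
parametrises a strip around a tightly wound logarithmic spiral. The coordinate $\sigma$ runs along the strip and $\xi$ runs across it.

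Fix smooth functions $\beta_0,\zeta,b,\chi$ on $\mathbb R$ with the following properties.

- $\beta_0$ is nonincreasing, takes values in $[0,4]$, has slope $-1$ on $[-1,1]$, and has slope $0$ outside $[-2,2]$.
- $\zeta$ takes values in $[0,1]$, is supported in $(-1,1)$, and equals $1$ on $[-\frac12,\frac12]$.
- $b$ is supported in $[-1,1]$, and $\sum_{j\in\mathbb Z}b(\cdot-j)^2=1$.
- $\chi$ is bounded, $\chi(z)=z$ for $|z|\le4$, $|\chi'|\le1$ and $|\chi''|\le\frac18$.

On the strip, define
$$k(\sigma)=\frac{e^{-2\mu\epsilon\sigma}}{2\mu},\qquad \beta=\omega^2\beta_0,\qquad\Phi=k(\sigma)+\beta(\sigma)+\tfrac12\xi^2+3,$$
$$g_j(\vartheta)=\zeta(\xi)\,b(\sigma-j)\sqrt{2\Phi-\mu|\vartheta|^2},\qquad j=-1,\dots,M,$$
and extend each $g_j$ by zero. For an amplitude $A\ge1$, put
$$\Lambda(g)=A^{-2}\log\int e^{-A^2(z^2/2-g\chi(z))}\,dz .$$
The model has $d_\theta=2$, $d_x=M+2$ and
$$
\begin{gathered}
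U(\theta,x)=A^2u\big(\theta/A,\sqrt{2\rho}\,x/A\big),\\
u(\vartheta,z)=\tfrac\mu2|\vartheta|^2+\sum_j\Big[\tfrac12z_j^2-g_j(\vartheta)\chi(z_j)+\Lambda(g_j(\vartheta))\Big].
\end{gathered}\tag{5}
$$

To see the mechanism, note that
$$\tfrac\mu2|\vartheta|^2+\tfrac12\sum_jg_j^2=\Phi\qquad\text{on }\ \Gamma=\{|\xi|<\tfrac12,\ -1<\sigma<M\}.\tag{6}$$
If the particles follow the posterior, the parameter feels the quadratic $\frac\mu2|\vartheta|^2$. If the active latent coordinates stay near zero, it feels approximately $\Phi$, which is a spiral groove with a gentle slope $\epsilon$.

The ramp $\beta$ launches the parameter at speed of order $\omega$. It then passes the support of each $g_j$ before the coordinate $z_j$ has time to respond, so the groove persists.

## 4 Nonasymptotic Analysis

### 4.1 Assumptions

Let $0<\mu\le\rho\le L$.

**A1.** $U\in C^2$ and $\nabla U$ is $L$-Lipschitz.

**A2.** $\nabla_x^2U\succeq\rho I$.

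**A3.** $\nabla^2\kappa\succeq\mu I$.

The assumptions of [1] imply A1–A3 with $\rho=\mu$; for A3, see [1, Proposition 2].

Call $T$ *admissible* for the frictions $(\gamma_\theta,\gamma_x)$ if there is a finite $B'$ such that
$$\mu\,\mathbb E|\theta_t-\bar\theta_\star|^2\le 8e^{-t/T}F_0+B'\,\frac{d_\theta}N\tag{7}$$
for all dimensions, all models satisfying A1–A3, all $N$, all initial laws and all $t\ge0$. The *relaxation time* $T_\star(\gamma_\theta,\gamma_x)$ is the infimum of the admissible $T$. Replacing $8$ by a larger prefactor $A_0$ costs only a factor $\log A_0$ in our lower bounds.

### 4.2 The proof strategy

The location and spread models are analysed through energy and entropy balances. The spiral model is analysed pathwise.

In the units of Section 3, a parameter moving at speed $\omega$ displaces each latent coordinate by $O(\rho/\omega^2)$ while that coordinate is active. The resulting drag is smaller than the slope $\epsilon=\gamma_\theta\omega$ when $\omega^3\gtrsim\rho/\gamma_\theta$. The groove has length of order $1/(\mu\epsilon)$, so traversing it takes time of order $\omega/(\mu\rho)$. The location model takes time $\gamma_x/(\mu\rho)$. For a common friction, these two times balance at $\gamma\asymp\rho^{1/4}$.

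For the upper bound, we divide time into windows of length $\tau$. On each window we compare the particles with the posterior at a noisy copy of the initial parameter value. A short window gives the particles little time to relax, while a long one lets the parameter move. Balancing these effects gives the same exponent.

### 4.3 Convergence bounds

#### 4.3.1 Lower bounds

**Proposition 1.** *There is a universal $C_0$, independent of $C_1$, $\omega_0$ and $A$, such that the models (2), (3) and (5) are smooth and satisfy A1–A3 with $L=C_0$. In each case $\kappa(\theta)=\frac\mu2|\theta|^2+\mathrm{const}$.*

*Proof.* See Appendix B.1.

**Theorem 1.** *There are universal $c,C>0$ with the following property. Let $0<\mu\le\rho\le cL$ and $\gamma_\theta,\gamma_x>0$. Let $T$ be one of*
$$T_{\rm loc}=\frac{\gamma_\theta}\mu+\frac{L\gamma_x}{\mu\rho},\qquad T_{\rm spread}=\frac{L}{\mu(\gamma_x+\mu\gamma_\theta/L)},\qquad T_{\rm spiral}=\frac L{\mu\rho}\Big(\frac{\rho L}{\gamma_\theta}\Big)^{1/3},$$
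*where the third choice requires $C\rho/\sqrt L\le\gamma_\theta\le(\rho L)^{1/4}$.*

*Then there are a model satisfying A1–A3 and a radius $\ell>0$ such that, for every $N\ge1$, some initial law with equilibrium velocities satisfies*
$$F_0\le C\mu\ell^2\qquad\text{and}\qquad\mathbb E|\theta_t-\bar\theta_\star|\ge c\ell\quad\text{for all }t\le cT .$$
*The model is smooth, has $d_\theta\le2$ and has quadratic $\kappa$. Both $d_x$ and $\mu\ell^2$ are at most $C(L/\mu)^C$. In particular, $T_\star(\gamma_\theta,\gamma_x)\gtrsim T$.*

*Proof.* See Appendix B.2.

#### 4.3.2 Upper bound

**Theorem 2.** *Under A1–A3, for all $\gamma_\theta,\gamma_x>0$, all $N\ge1$, every initial law and all $t\ge0$,*
$$\mu\,\mathbb E|\theta_t-\bar\theta_\star|^2\le8e^{-ct/\overline T}F_0+B\,\frac{d_\theta}N,$$
*where*
$$\overline T=\frac L\mu\,T_x+\frac{\gamma_\theta}\mu+\frac1{\gamma_\theta},\qquad T_x=\frac1{\gamma_x}+\frac{\gamma_x}\rho+\sqrt{\frac L{\rho\gamma_x\gamma_\theta}} .$$

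*Proof.* See Appendix B.3.

#### 4.3.3 The optimal frictions

**Theorem 3.** *Let $0<\mu\le\rho\le cL$. Then*
$$\inf_{\gamma>0}T_\star(\gamma,\gamma)\asymp\frac{L^{5/4}}{\mu\rho^{3/4}},\qquad\inf_{\gamma_\theta,\gamma_x>0}T_\star(\gamma_\theta,\gamma_x)\asymp\frac L{\mu\sqrt\rho}.$$
*The first order is attained at $\gamma=(\rho L)^{1/4}$, and the second at $(\gamma_\theta,\gamma_x)=(L/\sqrt\rho,\sqrt\rho)$. Moreover, $T_\star(\gamma,\gamma)\asymp L\gamma/(\mu\rho)$ for every $\gamma\ge(\rho L)^{1/4}$.*

*Proof.* See Appendix B.4.

| Tuning | Friction | $\sqrt L\,T_\star$ |
|---|---|---|
| As in [1] | $\gamma=\sqrt{\mu+L}$ | $\Theta(K^2)$ |
| Best common friction | $\gamma=(\mu L)^{1/4}$ | $\Theta(K^{7/4})$ |
| Best pair of frictions | $\gamma_\theta=L/\sqrt\mu,\ \gamma_x=\sqrt\mu$ | $\Theta(K^{3/2})$ |

*Table 1. Worst-case relaxation times under A1–A3, with $\rho=\mu$ and $K=L/\mu$ large.*

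**Remark 1 (the discretisations).** Let $\mu\le\rho\le cL$ and fix $\gamma$. Suppose that KIPLMC1 or KIPLMC2 satisfies, throughout the class A1–A3 and for all small step sizes $\eta$,
$$\mu\,\mathbb E|\theta_n-\bar\theta_\star|^2\le A_0(1-r\eta)^nF_0+\delta(\eta)+B'd_\theta/N .$$
Here $A_0\ge2$, and the bias $\delta(\eta)\to0$ may depend on the model, on $N$ and on the initial law. Then
$$r\le C\mu\rho^{3/4}L^{-5/4}\log A_0 .$$
Indeed, the drift is Lipschitz, so both schemes converge in law to (1) as $\eta\to0$ with $n\eta\to t$. Fatou's lemma gives (7) with prefactor $A_0$ and $T=1/r$, and the lower bound applies.

**Remark 2 (scope).** The hard model may depend on the frictions. Our bounds match after optimising the frictions, but not at every individual friction. We have not optimised $B$. We make no claim about time-dependent frictions, other choices of mass, or large step sizes.

## 5 Conclusions

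The guarantees for the KIPLD remain uniform in the number of particles and the latent dimension when joint strong convexity is replaced by A2 and A3. The dependence on the condition number changes substantially. For $\rho=\mu$, retuning the friction of [1] gains exactly a factor of order $K^{1/4}$ in the worst case. Using two frictions gains one further factor of that order. No constant choice of frictions gains more, even when the marginal likelihood is Gaussian in at most two parameters.

## References

[1] P. F. Valsecchi Oliva and Ö. D. Akyildiz. Kinetic interacting particle Langevin Monte Carlo. arXiv:2407.05790.

[2] J. Kuntz, J. N. Lim and A. M. Johansen. Particle algorithms for maximum likelihood training of latent variable models. AISTATS, 2023.

[3] Ö. D. Akyildiz, F. R. Crucinio, M. Girolami, T. Johnston and S. Sabanis. Interacting particle Langevin algorithm for maximum marginal likelihood estimation. *ESAIM Probab. Stat.*, 2025.

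[4] R. Caprio, J. Kuntz, S. Power and A. M. Johansen. Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *JMLR* 26, 2025.

[5] J. N. Lim, J. Kuntz, S. Power and A. M. Johansen. Momentum particle maximum likelihood. ICML, 2024.

[6] Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247, 2023.

[7] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.

[8] B. Li and J. Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083.

[9] P. Monmarché. Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186.

[10] Y.-A. Ma, N. S. Chatterji, X. Cheng, N. Flammarion, P. L. Bartlett and M. I. Jordan. Is there an analog of Nesterov acceleration for gradient-based MCMC? *Bernoulli* 27, 2021.

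[11] A. Eberle and F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. *Probab. Theory Related Fields*, 2024.

[12] L. Sharrock and Ö. D. Akyildiz. Posterior connections: a geometric framework for maximum marginal likelihood estimation. arXiv:2612.07249.

[13] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[14] N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.

[15] P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. arXiv:2212.13551.

[16] M. Betancourt and M. Girolami. Hamiltonian Monte Carlo for hierarchical models. In *Current Trends in Bayesian Methodology with Applications*, 2015.

[17] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

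[18] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.

# Appendix

## A Preliminary results

Assume A1–A3 and $H_0<\infty$. The posterior mode is Lipschitz in $\theta$, so $\Pi$ has Gaussian tails. Finite relative entropy therefore implies finite second moments and finite differential entropies.

Let $J^x_t$ be the expected relative entropy, with respect to the standard Gaussian, of the law of $V_t$ given all other coordinates. Define $J^\theta_t$ in the same way for $\sqrt NV^\theta_t$. Both are at most $H_t$. Talagrand's Gaussian inequality $W_2^2\le2\,\mathrm{KL}$ gives
$$\Big|(\mathbb E|V_t|^2)^{1/2}-\sqrt{Nd_x}\Big|\le\sqrt{2J^x_t},\qquad\Big|(N\mathbb E|V^\theta_t|^2)^{1/2}-\sqrt{d_\theta}\Big|\le\sqrt{2J^\theta_t}.\tag{8}$$

The first lemma is the standard entropy dissipation inequality.

**Lemma A.1.** *For $s\le t$,*
$$H_t+2\int_s^t(\gamma_\theta J^\theta_r+\gamma_xJ^x_r)\,dr\le H_s .$$

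*Proof.* Starting from $\nu_s$, split (1) into the Hamiltonian flow and the two Ornstein–Uhlenbeck flows, each run for time $\eta$. The Hamiltonian flow preserves relative entropy.

By the chain rule and the Gaussian log-Sobolev inequality, the flow on $V$ lowers it by at least $(1-e^{-2\gamma_x\eta})J^x$. The analogous statement holds for $V^\theta$.

Sum over steps and let $\eta\to0$. The laws converge weakly because the drift is Lipschitz. Joint lower semicontinuity of relative entropy and Fatou's lemma give the claim. ∎

The next lemma shows that the particles cannot determine the parameter too precisely.

**Lemma A.2.** *Let $t_0=\min\{L^{-1/2},\gamma_\theta^{-1}\}$. For $t\ge t_0$,*
$$h(\theta_t|X_t)\ge\frac{d_\theta}2\log\frac{2\pi}{N\mu}-Bd_\theta .$$

*Proof.* On $[t-t_0,t]$, let $\theta'$ solve
$$\ddot\theta'+\gamma_\theta\dot\theta'=-N^{-1}\nabla_\theta\mathsf U(\theta',X),$$
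with the same initial position and velocity as $\theta$. Put $\Delta=\theta-\theta'$.

The kernel $(1-e^{-\gamma_\theta r})/\gamma_\theta$ lies in $[r/2,r]$ for $r\le t_0$. Variation of constants gives
$$\sup_s\|\Delta_s\|_{L^2}\le\tfrac12Lt_0^2\sup_s\|\Delta_s\|_{L^2}+\Big(\frac{2\gamma_\theta t_0^3d_\theta}{3N}\Big)^{1/2}.$$
Hence $N\mathbb E|\Delta_s|^2\le3\gamma_\theta t_0^3d_\theta$.

The process $(X,V,\theta',\dot\theta',\Delta,\dot\Delta)$ solves an SDE with Lipschitz drift. Define a reference SDE by setting $\Delta=0$ inside every gradient of $\mathsf U$. By Girsanov's theorem, the relative entropy of the true path law with respect to the reference law is at most
$$\frac{NL^2}4\Big(\frac1{\gamma_\theta}+\frac1{\gamma_x}\Big)\int_{t-t_0}^t\mathbb E|\Delta_s|^2ds\le\Big(1+\frac{\gamma_\theta}{\gamma_x}\Big)d_\theta .$$

Under the reference law, $\Delta_t$ is independent of $(X_t,\theta'_t)$ and has law $\mathcal N(0,vI)$ with $v\ge\gamma_\theta t_0^3/(6N)$. Data processing and the chain rule now give
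$$h(\theta_t|X_t)\ge h(\Delta_t|X_t,\theta'_t)\ge\tfrac{d_\theta}2\log(2\pi v)-(1+\gamma_\theta/\gamma_x)d_\theta .\qquad∎$$

The last lemma adapts the acceleration and stress estimates of [7]. We prove it through a finite-dimensional dual problem, which avoids differentiating transport maps in time.

**Lemma A.3.** *On a compact time interval, let*
$$dX_t=V_t\,dt,\qquad dV_t=(\mathsf F_t-\gamma V_t)\,dt+\sqrt{2\gamma}\,d\mathbf B_t$$
*in $\mathbb R^n$, where $\mathsf F$ is adapted and $X,V,\mathsf F$ are continuous in $L^2$. Let $p$ be a density with finite entropy and second moment. Put*
$$w_t=\tfrac12W_2^2(\mathrm{Law}(X_t),p),\qquad j_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V_t|X_t)\,\|\,\mathcal N(0,I)\big).$$
*Suppose that $\mathbb E[\mathsf F_t\cdot(X_t-Y)]\le a_t$ for every $Y\sim p$, however it is coupled to $(X_t,\mathsf F_t)$. Suppose also that $a_t$, $j_t$ and $h(X_t)$ are integrable in time.*

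*Then $w$ is Lipschitz, $|w'|\le2\sqrt{wj}$ almost everywhere, and, in the sense of distributions,*
$$w''+\gamma w'\le a_t+h(X_t)-h(p)+2j_t .$$

*Proof.* The law of $X_t$ solves the continuity equation with velocity $\mathbb E[V_t|X_t]$. Its Wasserstein speed is at most the $L^2$ norm of this velocity [17, Theorem 8.3.1]. That norm is bounded in time and is at most $\sqrt{2j_t}$. This proves the first two claims.

For the third, replace $X_t$ by $X_t+\varsigma Z$, where $Z$ is an independent standard Gaussian that is constant in time. The bound $a_t$ remains valid, and $j_t$ does not increase. As $\varsigma\downarrow0$, the function $w$ converges uniformly and $h(X_t+\varsigma Z)\downarrow h(X_t)$. We may therefore assume that $X_t$ has a smooth positive density $q_t$, and that $\Sigma_t(x)=\mathrm{Cov}(V_t|X_t=x)$ is smooth.

*Step 1: a smooth dual problem.* Choose finitely supported laws $p_k\to p$ in $W_2$, with $m_k$ atoms. Choose $\varepsilon_k>0$ with $\varepsilon_k\log m_k\to0$. For fixed $k$, write $p_k=\sum_l\alpha_l\delta_{r_l}$ with all $\alpha_l>0$, and set
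$$f_\psi(x)=\varepsilon_k\log\sum_le^{(x\cdot r_l-\psi_l)/\varepsilon_k},\qquad\Psi_k(t)=\min_\psi\Big\{\mathbb Ef_\psi(X_t)+\sum_l\alpha_l\psi_l\Big\}.$$
By Itô's formula, the objective is $C^2$ in $(t,\psi)$. Modulo constant vectors, it is coercive in $\psi$ and has a positive definite Hessian. Its minimiser $\psi(t)$ is therefore $C^1$, and $\Psi_k$ is $C^2$.

Write $f=f_{\psi(t)}$. Given the state at time $t$, draw an index $\iota$ with probabilities proportional to $e^{(X_t\cdot r_l-\psi_l(t))/\varepsilon_k}$, and put $Y_k=r_\iota$. The first-order condition says that $Y_k\sim p_k$. Also,
$$\nabla f(X_t)=\mathbb E[Y_k|X_t],\qquad\nabla^2f(X_t)=\varepsilon_k^{-1}\mathrm{Cov}(Y_k|X_t).$$
Differentiating twice and using the first-order condition gives
$$\Psi_k''+\gamma\Psi_k'=\mathbb E[\mathsf F_t\cdot Y_k]+\varepsilon_k^{-1}\,\mathbb E\,\mathrm{Var}\big(V_t\cdot r_\iota-\dot\psi_\iota\,\big|\,X_t,V_t\big).$$

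Split $V_t$ into $\mathbb E[V_t|X_t]$ and a conditionally centred remainder. The cross term in the variance has mean zero. The last term is therefore at least
$$R_k(t):=\mathbb E\,\mathrm{tr}\big(\Sigma_t\nabla^2f\big)(X_t)\ge0 .$$
Put $w^k_t=\frac12\mathbb E|X_t|^2+\frac12\int|r|^2dp_k-\Psi_k(t)$. Then
$$(w^k)''+\gamma(w^k)'\le a_t+\|\mathsf F_t\|_{L^2}W_2(p_k,p)+\mathbb E|V_t|^2-R_k(t).\tag{9}$$

*Step 2: the limit.* We have $f_\psi(x)+\psi_l\ge x\cdot r_l$, and the conditional entropy of $\iota$ is at most $\log m_k$. Consequently,
$$\max_{Y\sim p_k}\mathbb E[X_t\cdot Y]\le\Psi_k(t)\le\mathbb E[X_t\cdot Y_k]+\varepsilon_k\log m_k .$$
Thus $w^k\to w$ uniformly, and the couplings $(X_t,Y_k)$ are asymptotically optimal.

Let $\nabla\phi$ be the Brenier map from $q_t$ to $p$. The optimal coupling is unique, so $(X_t,Y_k)$ converges in law to $(X_t,\nabla\phi(X_t))$, with bounded second moments. Since $q_t$ is smooth and positive, $\nabla f\to\nabla\phi$ as distributions.

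Test $\nabla^2f$ against $q_t\Sigma_t$ times a smooth compactly supported cutoff with values in $[0,1]$. Let $k\to\infty$, discard the nonnegative singular part of $D^2\phi$, and remove the cutoff. This gives
$$\liminf_kR_k(t)\ge\mathbb E\,\mathrm{tr}(\Sigma_t\nabla^2\phi)(X_t),$$
where $\nabla^2\phi$ is the absolutely continuous part of $D^2\phi$.

For positive semidefinite matrices, $\mathrm{tr}(\Sigma Q)\ge n+\log\det\Sigma+\log\det Q$. McCann's identity $q_t=p(\nabla\phi)\det\nabla^2\phi$ holds $q_t$-almost everywhere [18], so
$$\mathbb E\log\det\nabla^2\phi(X_t)=h(p)-h(X_t).$$
Gaussians maximise entropy at fixed covariance, so
$$\mathbb E|V_t|^2-n-\mathbb E\log\det\Sigma_t(X_t)\le2j_t .$$
It follows that
$$\mathbb E|V_t|^2-\liminf_kR_k(t)\le2j_t+h(X_t)-h(p).$$
Test (9) against a nonnegative function and apply Fatou's lemma to $R_k$. ∎

## B Proofs of main results

### B.1 Proof of Proposition 1

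In each model, integrating out $x$ leaves a constant times $e^{-\mu|\theta|^2/2}$. The remaining claims are immediate for (2).

For (3), we have $f_{zz}\in[\frac12,\frac32]$, and $f_{ss}$ and $f_{sz}$ are bounded. The scaling $\theta/\sqrt d$ makes $\partial_\theta^2U$ and $|\nabla_x\partial_\theta U|$ bounded independently of $d$.

For (5), two distinct preimages of a point under the exponential formula for $\vartheta$ differ in $\xi$ by a nonzero multiple of $2\pi\epsilon/(\mu(1+\epsilon^2))$. This exceeds $2$ by (4), so $(\sigma,\xi)$ are coordinates on the strip.

On the strip, $\mu|\vartheta|=e^{\mu(\xi-\epsilon\sigma)}\in[\frac45,\frac54]$. Differentiating the local inverse $\sigma-\mathrm i\xi=\log(\mu\vartheta)/(\mu(\mathrm i-\epsilon))$ gives
$$\nabla\sigma\perp\nabla\xi,\qquad|\nabla\sigma|=|\nabla\xi|=:\alpha\in[\tfrac12,2],\qquad\|\nabla^2\sigma\|+\|\nabla^2\xi\|\le C\mu .\tag{10}$$

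The function
$$k(\sigma)-\tfrac\mu2|\vartheta|^2=e^{-2\mu\epsilon\sigma}\,\frac{1-e^{2\mu\xi}}{2\mu}$$
is at most $2$ in absolute value and has universally bounded first and second derivatives. Hence $2\Phi-\mu|\vartheta|^2\in[2,16]$. Each $g_j$ is therefore smooth, satisfies $|g_j|\le4$, and has universally bounded first and second derivatives. At any point, at most two of the $g_j$ have a nonzero value or derivative.

For $|g|\le4$, the function $z^2/2-g\chi(z)$ has minimiser $g$ and second derivative in $[\frac12,\frac32]$. If $Z$ has density proportional to the integrand defining $\Lambda(g)$, integration by parts gives $\mathbb E|Z-g|^2\le2/A^2$. Since $\Lambda'=\mathbb E\chi(Z)$ and $\Lambda''=A^2\mathrm{Var}\,\chi(Z)$,
$$|\Lambda'(g)-g|\le2/A,\qquad0\le\Lambda''(g)\le2 .\tag{11}$$
These bounds and the boundedness of $\chi$ give $\|\nabla^2U\|\le C_0$. Finally, $\nabla_x^2U=2\rho\nabla_z^2u\succeq\rho I$. ∎

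### B.2 Proof of Theorem 1

Multiply positions and time by $\sqrt{L/C_0}$. This preserves the form of (1), divides curvatures by $L/C_0$, and divides frictions by $\sqrt{L/C_0}$. It therefore suffices to treat $L=C_0$ with $\mu\le\rho$ sufficiently small. In all three models $\bar\theta_\star=0$.

#### The location model

Take $\ell=\mu^{-1/2}$. Let $\nu_0$ be $\Pi$ translated by $\ell$ in $\theta$ and by $\ell/\sqrt\rho$ in each $X^i$. Then $F_0=\mu\ell^2/2$.

The means $\bar\theta_t=\mathbb E\theta_t$ and $\bar x_t=\mathbb EX^1_t$ solve the noiseless linear system. They start at rest with energy $\mu\ell^2/2$, so
$$\int_0^t\big(\gamma_\theta\dot{\bar\theta}_s^2+\gamma_x\dot{\bar x}_s^2\big)\,ds+\tfrac12(\sqrt\rho\,\bar x_t-\bar\theta_t)^2\le\tfrac12\mu\ell^2 .$$
By Cauchy–Schwarz,
$$|\bar\theta_t-\ell|\le\ell\min\Big\{\sqrt{\mu t/\gamma_\theta},\ \sqrt\mu+\sqrt{\mu\rho t/\gamma_x}\Big\}.$$
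This is at most $\ell/2$ for $t\le cT_{\rm loc}$.

#### The spread model

Let $S(s)$ be the entropy of the density $e^{-f(s,\cdot)}$. The function $S$ is smooth and periodic, hence Lipschitz. For standard Gaussian $Z$,
$$S'(0)=-\mathrm{Cov}\big(\tfrac12Z^2,\tfrac12\cos Z\big)=\tfrac14e^{-1/2}\ne0 .$$
Fix a universal $s_*\in(0,1]$ with $S(s_*)\ne S(0)$, and put $\ell=s_*\sqrt d$.

Draw $\theta_0\sim\mathcal N(\ell,(N\mu)^{-1})$, and draw all other coordinates from $\Pi$ given $\theta_0$. Then $F_0=\mu\ell^2/2\le\mu d$.

Consider the energy per particle,
$$\mathcal H=N^{-1}\big(\mathsf U+\tfrac12|V|^2\big)+\tfrac12|V^\theta|^2 .$$
Itô's formula gives
$$N\frac d{dt}\mathbb E\mathcal H_t=\gamma_x\big(Nd-\mathbb E|V_t|^2\big)+\gamma_\theta\big(1-N\mathbb E|V_t^\theta|^2\big).$$
By (8), the two brackets are bounded in absolute value by $2\sqrt{2NdJ^x_t}+2J^x_t$ and $2\sqrt{2J^\theta_t}+2J^\theta_t$. Lemma A.1 and Cauchy–Schwarz then give
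$$|\mathbb E\mathcal H_t-\mathbb E\mathcal H_0|\le F_0+2\sqrt{F_0\,t\,(\gamma_xd+\gamma_\theta)} .\tag{12}$$

Next write
$$\mathcal H=d\big(S(\theta/\sqrt d)+\tfrac12\big)+Q+R,\qquad Q=\tfrac\mu2\theta^2+\tfrac12|V^\theta|^2 .$$
Under $\Pi$, the variable $NQ$ is standard exponential. Given $\theta$, the variable $NR$ is a sum of $Nd$ independent, centred, uniformly subexponential variables. Thus $\log\mathbb E_\Pi e^{\lambda NR}\le CNd\lambda^2$ for $|\lambda|\le c$.

Apply the entropy inequality $\mathbb E_{\nu_t}Y\le H_t+\log\mathbb E_\Pi e^Y$ to $Y=NQ/2$ and to $Y=\pm c\sqrt\mu\,NR$. Since $H_t\le N\mu d$, we obtain
$$\mathbb EQ_t+|\mathbb ER_t|\le Cd\sqrt\mu\qquad\text{for all }t .$$

Also $\mathbb E|\theta_0/\sqrt d-s_*|\le\sqrt\mu$. Combining these estimates with (12) yields
$$\big|\mathbb ES(\theta_t/\sqrt d)-S(s_*)\big|\le C\sqrt\mu+2\sqrt{\mu t(\gamma_x+\mu\gamma_\theta)} .$$
For small $\mu$ and $t\le cT_{\rm spread}$, the right side is at most $|S(s_*)-S(0)|/2$. Since $S$ is Lipschitz, $\mathbb E|\theta_t|\ge c\sqrt d\ge c\ell$.

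#### The spiral model

Write $\gamma=\gamma_\theta$. If $C_1\ge C_0$, the upper restriction on $\gamma$ gives $\gamma\le\omega$. The lower restriction gives $\omega\le\omega_0$, provided its constant is chosen after $C_1$ and $\omega_0$. Until the last step of this proof, $c$ and $C$ do not depend on $C_1$ or $\omega_0$.

*Step 1: the initial law.* Put $\ell=A/\mu$. Independently draw
$$\theta_0\sim\mathcal N\big(A\vartheta(0,0),N^{-1}I\big),\qquad X^i_0\sim\mathcal N\big(0,(2\rho)^{-1}I\big),$$
and equilibrium velocities.

The parameter contributes at most $\mu\ell^2/2+\log(1/\mu)$ to $F_0$. Given $\theta_0$, each particle has relative entropy
$$A^2\sum_j\big[\Lambda(g_j)-\Lambda(0)-g_j\mathbb E\chi(z_j)\big]\le CA^2$$
with respect to the posterior, because at most two terms are nonzero. Hence $F_0\le C\mu\ell^2$.

*Step 2: separating the noise.* Put $\vartheta_t=\theta_t/A$ and $z^i_t=\sqrt{2\rho}\,X^i_t/A$. The latent coordinates solve
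$$\ddot z^i_j+\gamma_x\dot z^i_j+2\rho z^i_j=2\rho\,g_j(\vartheta_t)\chi'(z^i_j)+\text{noise}.$$
Write $z^i_j=n^i_j+m^i_j$, where $n^i_j$ solves this equation without the term containing $g_j$, using the same noise and initial data. The process $(n^i_j,\dot n^i_j)$ is stationary Gaussian, and both components have variance at most $A^{-2}$.

The impulse response of a damped oscillator has speed at most $1$, so its absolute value at time $r$ is at most $r$. Therefore, for every $\gamma_x$,
$$|m^i_j(t)|\le4\rho\tau^2\qquad\text{if }g_j(\vartheta_s)=0\text{ for all }0\le s<t-\tau .\tag{13}$$

Similarly write $\dot\vartheta=P+O$, where
$$dO=-\gamma O\,dt+A^{-1}\sqrt{2\gamma/N}\,d\mathbf B^0,\qquad O_0=V^\theta_0/A .$$
Then $O$ is stationary, $P$ is continuously differentiable, and $P_0=0$.

Put $T_1=M/\omega$ and
$$\mathcal R=A^{-1}+|\vartheta_0-\vartheta(0,0)|+\sup_{t\le T_1}\Big(|O_t|+\frac1N\sum_{i,j}|n^i_j(t)|\Big).$$
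Use $\sup|n|\le|n(0)|+\int|\dot n|$, the integral equation for $O$, and Doob's inequality. They give $\mathbb E\mathcal R\le Cd_x(1+T_1)/A$, uniformly in $N$.

Choose $A=2CC_1d_x(1+T_1)/\epsilon$, which is polynomially bounded in $1/\mu$ by (4). With probability at least $1/2$,
$$\mathcal R\le\epsilon/C_1 .\tag{14}$$
The rest of the argument is deterministic on this event.

*Step 3: equations in the groove.* While $\vartheta_t\in\Gamma$, equations (6) and (11) give
$$\dot P=-\gamma P-\nabla\Phi+e,\qquad|e_t|\le C\mathcal R+C\max_{i,\ j:|\sigma_t-j|<1}|m^i_j(t)| .\tag{15}$$
Let $t_*$ be the first time, capped at $T_1$, at which one of the conditions
$$\vartheta_t\in\Gamma,\qquad|P_t|<1,\qquad|e_t|<\epsilon/48\tag{16}$$
fails. For large $C_1$, (14) gives $t_*>0$, $|\sigma_0|\le1/4$ and $|\xi_0|\le\omega$. We now work on $[0,t_*)$.

Put $p=\nabla\sigma\cdot P$ and $q=\nabla\xi\cdot P$. By (10),
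$$
\begin{aligned}
\dot\sigma&=p+r_1,&\dot p&=-\gamma p-\alpha^2(k'+\beta')+r_3,\\
\dot\xi&=q+r_2,&\dot q&=-\gamma q-\alpha^2\xi+r_4 .
\end{aligned}
$$
Here $|r_1|,|r_2|\le2\epsilon/C_1$. Moreover, $|r_3|,|r_4|\le2|e|+C\mu\le\epsilon/16$ for large $C_1$, by (4). Also $-k'\in[\epsilon/2,2\epsilon]$.

*Step 4: an upper bound on the speed.* Define
$$\mathcal E=\tfrac12|P|^2+\tfrac12\xi^2+\beta(\sigma)+\tfrac\gamma{24}\xi q .$$
Since $|q|\le2|P|$ and $\gamma\le1$, the quantity $\mathcal E-\beta$ is comparable to $|P|^2+\xi^2$. Differentiation gives
$$\dot{\mathcal E}\le-\gamma|P|^2+\tfrac\gamma{24}\big(q^2-\gamma\xi q-\alpha^2\xi^2\big)+C\epsilon\big(|P|+|\xi|+\omega^2\big).$$

The first bracket is at most $12|P|^2-\xi^2/8$. Using $\epsilon=\gamma\omega$, Young's inequality and $0\le\beta\le4\omega^2$, we obtain
$$\dot{\mathcal E}\le-c\gamma\mathcal E+C\gamma\omega^2 .$$
Since $\mathcal E_0\le C\omega^2$, there is a universal $C_2\ge2$ such that
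$$|P|+|\xi|+|\dot\sigma|\le C_2\omega .\tag{17}$$

*Step 5: a lower bound on the speed.* The equation for $p$ gives
$$\dot p+\gamma p\ge\frac{\gamma\omega}{16}+\frac{\omega^2}4\mathbf 1_{\{\sigma\le1\}} .$$
Put $t_1=1/(2C_2\omega)$. By (17), $|\sigma|\le3/4$ up to time $t_1$.

If $t_1<t_*$, then $\gamma t_1\le1$ gives $p(t_1)\ge\omega^2t_1/12$. From then on, $p\ge\min\{p(t_1),\omega/16\}$. For large $C_1$ there is therefore a universal $c_2>0$ such that
$$\dot\sigma_t\ge c_2\omega\qquad(t_1\le t<t_*).\tag{18}$$

*Step 6: the particles lag behind.* Put $\tau=t_1+3/(c_2\omega)$. By (17) and (18), $\sigma_s\le\sigma_t-2$ whenever $0\le s<t-\tau$. Thus $|\sigma_t-j|<1$ implies $g_j(\vartheta_s)=0$ for all such $s$. Equations (13)–(15) and (4) now give
$$|e_t|\le C\epsilon/C_1+C\rho/\omega^2\le C\epsilon/C_1 .$$

Fix $C_1$ so that this is at most $\epsilon/96$ and the earlier requirements hold. Then fix $\omega_0\le\min\{1/10,1/(4C_2)\}$. On $[0,t_*)$ we have
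$$|e|\le\epsilon/96,\qquad|P|,|\xi|\le\tfrac14,\qquad\sigma\ge-\tfrac34 .$$
By continuity, (16) can fail only when $\sigma$ reaches $M$. Hence (17) gives
$$t_*\ge\frac{M-1}{C_2\omega}\ge\frac c{\mu\epsilon\omega}=\frac{c\,\omega}{C_1\mu\rho}\gtrsim T_{\rm spiral}.$$
Up to this time $|\theta_t|\ge\ell/2$. Since (14) has probability at least $1/2$, we get $\mathbb E|\theta_t|\ge\ell/4$ for $t\le cT_{\rm spiral}$.

#### The bound on the relaxation time

Let $T'$ be admissible. Apply (7) to the relevant example at $t=cT$, and let $N\to\infty$. This gives $c^2\le8Ce^{-cT/T'}$, so $T'\gtrsim T$. With prefactor $A_0\ge2$ in place of $8$, it gives $T'\gtrsim T/\log A_0$. ∎

### B.3 Proof of Theorem 2

We may assume $H_0<\infty$. Normalise so that $\bar\theta_\star=0$ and $\kappa(0)=0$, and put $K=L/\mu$. Define
$$\mathcal K_t=N\,\mathbb E\kappa(\theta_t),\qquad\mathcal G_t=\mathbb E\,\mathsf U(\theta_t,X_t)-\mathcal K_t-h(X_t|\theta_t).$$
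The quantity $\mathcal G_t$ is the expected relative entropy of $\mathrm{Law}(X_t|\theta_t)$ with respect to the $N$-fold posterior at $\theta_t$. In particular, $\mathcal G_t\ge0$.

*Step 1: static estimates.* Convexity gives $\kappa(\theta/2)\le\kappa(\theta)/2$, so $\mathbb E_\Pi e^{N\kappa/2}\le2^{d_\theta}$. The entropy inequality and (8) yield
$$\tfrac{N\mu}2\mathbb E|\theta_t|^2\le\mathcal K_t\le2H_t+2d_\theta,\qquad N\mathbb E|V^\theta_t|^2\le2d_\theta+4J^\theta_t .\tag{19}$$

By A3, $\int e^{-\lambda N\kappa}\le(2\pi/(\lambda N\mu))^{d_\theta/2}$ for every $\lambda>0$. Taking $\lambda=1$ and using Lemma A.2 gives $\mathrm{KL}(\mathrm{Law}(\theta_t)\|\pi_\Theta)\le\mathcal K_t+Bd_\theta$ for $t\ge t_0$. The chain rule and convexity of relative entropy then give
$$H_t\le\mathcal K_t+\mathcal G_t+J^\theta_t+J^x_t+Bd_\theta\qquad(t\ge t_0).\tag{20}$$

Now take $\lambda=1/(32K)$ in the inequality $h(\theta_t)\le\lambda\mathcal K_t+\log\int e^{-\lambda N\kappa}$. Lemma A.2 and (19) give
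$$I(\theta_t;X_t)\le\frac{H_0}{16K}+Bd_\theta\qquad(t\ge t_0).\tag{21}$$

*Step 2: freezing a noisy copy of the parameter.* Put
$$\tau=\Big(\frac{\gamma_\theta}{\rho L\gamma_x}\Big)^{1/4}.$$
Each of $\gamma_\theta/L$, $1/\gamma_x$ and $\rho^{-1/2}$ is at most $\overline T$, so $\tau\le\overline T$. Also $t_0\le\overline T$.

Fix $s\ge t_0$ and put $D_s=H_s-H_{s+\tau}$. For $t\in[s,s+\tau]$, Lemma A.1 and (19) give
$$N\mathbb E|\theta_t-\theta_s|^2\le2\tau D_s/\gamma_\theta+2\tau^2d_\theta .\tag{22}$$

Let $\hat\theta=\theta_s+\varsigma Z$, where $\varsigma^2=\tau/(N\gamma_\theta)$ and $Z$ is a standard Gaussian independent of the process. Given $\hat\theta$, the process after time $s$ still solves (1). We use hats for quantities computed under this conditional law.

Let $\Xi_t$ denote the full state. Then $\mathbb E\hat H_t=H_t+I(\hat\theta;\Xi_t)<\infty$. The Gaussian entropy bound and (22) give
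$$
\begin{aligned}
I(\hat\theta;\Xi_s)-I(\hat\theta;\Xi_{s+\tau})
&\le h(\hat\theta-\theta_{s+\tau})-h(\varsigma Z)\\
&\le\frac{\mathbb E|\theta_{s+\tau}-\theta_s|^2}{2\varsigma^2}\le D_s+Bd_\theta .
\end{aligned}
$$
Applying Lemma A.1 conditionally and averaging, we obtain
$$\int_s^{s+\tau}\mathbb E\hat J^x_t\,dt\le D_s/\gamma_x+Bd_\theta .\tag{23}$$

*Step 3: relaxation of the particles.* Condition on $\hat\theta$. Let $p$ be the $N$-fold posterior at $\hat\theta$, and let $Y\sim p$ be coupled arbitrarily to the state at time $t$.

We have $\hat{\mathbb E}\,\mathsf U(\hat\theta,Y)=h(p)+N\kappa(\hat\theta)$. The vector $\nabla_\theta\mathsf U(\hat\theta,Y)$ has mean $N\nabla\kappa(\hat\theta)$. Its covariance is at most $NLI$, because under the posterior
$$\mathrm{Cov}(\nabla_\theta U)=\mathbb E\nabla_\theta^2U-\nabla^2\kappa\preceq LI .$$
Expand $\mathsf U(\theta_t,Y)$ around $\hat\theta$ using A1. Bound the mean part of the linear term by convexity of $\kappa$, and its centred part by Young's inequality. This gives
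$$\hat{\mathbb E}\,\mathsf U(\theta_t,Y)\le h(p)+N\hat{\mathbb E}\kappa(\theta_t)+NL\,\hat{\mathbb E}|\theta_t-\hat\theta|^2+d_\theta/2 .$$

For $\mathsf F_t=-\nabla_X\mathsf U(\theta_t,X_t)$, assumption A2 gives
$$\mathsf F_t\cdot(X_t-Y)\le\mathsf U(\theta_t,Y)-\mathsf U(\theta_t,X_t)-\tfrac\rho2|X_t-Y|^2 .$$
Lemma A.3, applied to the conditional law, therefore yields
$$w''+\gamma_xw'+\rho w\le-\hat G_t+NL\,\hat{\mathbb E}|\theta_t-\hat\theta|^2+d_\theta/2+2\hat J^x_t,\tag{24}$$
where $\hat G_t=\hat{\mathbb E}[\mathsf U(\theta_t,X_t)-N\kappa(\theta_t)]-\hat h(X_t)$. Conditioning reduces entropy on average, so
$$\mathbb E\hat G_t\ge\mathcal G_t-I(\theta_t;X_t).$$

Test (24) against $\varphi(t)=\sin^2(\pi(t-s)/\tau)$. This is permitted by approximation, since $w$ is Lipschitz and $\varphi$ vanishes at both endpoints. After integration by parts, the integrand on the left is
$$(\gamma_x\varphi-\varphi')w'+\rho\varphi w\ \ge\ -\frac{(\gamma_x\varphi-\varphi')^2}{\rho\varphi}\hat J^x_t\ \ge\ -\frac{\gamma_x^2+4\pi^2\tau^{-2}}\rho\,\hat J^x_t .$$
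The first inequality uses $|w'|\le2(w\hat J^x_t)^{1/2}$.

Average over $\hat\theta$ and apply (21)–(23). We obtain
$$\int_s^{s+\tau}\varphi\,\mathcal G_t\,dt\le C\Big(\frac1{\gamma_x}+\frac{\gamma_x}\rho+\frac1{\rho\gamma_x\tau^2}+\frac{L\tau^2}{\gamma_\theta}\Big)D_s+\frac{\tau H_0}{32K}+Bd_\theta .\tag{25}$$
By the choice of $\tau$, the bracket is at most $2T_x$.

Let $S=C_3\overline T$, with a universal $C_3\ge1$ to be chosen, and put $\mathcal I=[t_0+\tau,\,t_0+\tau+S]$. Integrate (25) over $s\in[t_0,t_0+\tau+S]$. Every $t\in\mathcal I$ receives total weight $\tau/2$, and $\int D_s\,ds\le\tau H_0$. Since $\mathcal G\ge0$ and $\tau\le S$,
$$\int_{\mathcal I}\mathcal G_t\,dt\le CT_xH_0+\frac{SH_0}{8K}+Bd_\theta .\tag{26}$$

*Step 4: relaxation of the parameter.* Put $\theta^+=(1+K^{-1})\theta_t$. By A1,
$$K^{-1}\theta_t\cdot\nabla_\theta\mathsf U(\theta_t,X_t)\ge\mathsf U(\theta^+,X_t)-\mathsf U(\theta_t,X_t)-\frac{N\mu}{2K}|\theta_t|^2 .$$
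Nonnegativity of conditional relative entropy gives
$$\mathbb E\,\mathsf U(\theta^+,X_t)\ge N\mathbb E\kappa(\theta^+)+h(X_t|\theta_t).$$
By A3,
$$\kappa(\theta^+)-\kappa(\theta_t)\ge K^{-1}\theta_t\cdot\nabla\kappa(\theta_t)\ge K^{-1}\big(\kappa(\theta_t)+\tfrac\mu2|\theta_t|^2\big).$$
Together, these three inequalities give
$$\mathbb E[\theta_t\cdot\nabla_\theta\mathsf U(\theta_t,X_t)]\ge\mathcal K_t-K\mathcal G_t .$$

Put $v_t=\frac N2\mathbb E|\theta_t|^2$. Itô's formula and (19) imply
$$v''+\gamma_\theta v'\le2d_\theta+4J^\theta_t-\mathcal K_t+K\mathcal G_t .$$
They also give $0\le v_t\le2(H_0+d_\theta)/\mu$ and $|v'_t|\le C(H_0+d_\theta)/\sqrt\mu$. Integrate over $\mathcal I$, and use Lemma A.1 and $\mu^{-1/2}\le\gamma_\theta/\mu+1/\gamma_\theta$. The result is
$$\int_{\mathcal I}\mathcal K_t\,dt\le C\Big(\frac{\gamma_\theta}\mu+\frac1{\gamma_\theta}\Big)H_0+K\int_{\mathcal I}\mathcal G_t\,dt+Bd_\theta .\tag{27}$$

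*Step 5: conclusion.* Integrate (20) over $\mathcal I$, and insert (26), (27) and Lemma A.1. Since $H$ is nonincreasing and $K\ge1$,
$$S\,H_{t_0+\tau+S}\le C\overline TH_0+\tfrac14SH_0+Bd_\theta ,$$
where $C$ does not depend on $C_3$. Choose $C_3\ge4C$ and put $T'=(C_3+2)\overline T$. Then
$$H_{T'}\le\tfrac12H_0+Bd_\theta .$$
The initial law was arbitrary, so this estimate can be iterated. It gives $H_t\le2\cdot2^{-t/T'}H_0+2Bd_\theta$ for all $t\ge0$. Finally, (19) gives $\mu\mathbb E|\theta_t|^2\le4(H_t+d_\theta)/N$. ∎

### B.4 Proof of Theorem 3

For a common friction, Theorem 2 gives
$$T_\star(\gamma,\gamma)\lesssim\frac L\mu\Big(\frac\gamma\rho+\frac1\gamma\sqrt{\frac L\rho}\Big).$$
Put $\gamma_0=(\rho L)^{1/4}$. For $\gamma\ge\gamma_0$, this bound is of order $L\gamma/(\mu\rho)$, and $T_{\rm loc}$ matches it. At $\gamma=\gamma_0$ the common order is $L^{5/4}/(\mu\rho^{3/4})$.

No smaller friction does better. If $C\rho/\sqrt L\le\gamma\le\gamma_0$, then $T_{\rm spiral}\ge L\gamma_0/(\mu\rho)$. If $\gamma<C\rho/\sqrt L$, then
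$$T_{\rm spread}\ge\frac L{2\mu\gamma}\gtrsim\frac{L^{3/2}}{\mu\rho}\ge\frac{L\gamma_0}{\mu\rho}.$$

For separate frictions, substituting $(\gamma_\theta,\gamma_x)=(L/\sqrt\rho,\sqrt\rho)$ in Theorem 2 gives $T_\star\lesssim L/(\mu\sqrt\rho)$.

Conversely, if $\gamma_x\ge\sqrt\rho$ or $\gamma_\theta\ge L/\sqrt\rho$, then $T_{\rm loc}\ge L/(\mu\sqrt\rho)$. Otherwise $\gamma_x+\mu\gamma_\theta/L\le2\sqrt\rho$, because $\mu\le\rho$. In that case $T_{\rm spread}\ge L/(2\mu\sqrt\rho)$. ∎
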